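# Diminishing Distance in Paging: The Smoothness and Competitive Ratio of LRU-Random

Claude

*Autonomous unpublished manuscript*

## Abstract

A paging algorithm is *smooth* if one edit of the request sequence changes its expected number of faults by a bounded amount. With a cache of size $k$, no competitive deterministic algorithm keeps this amount below $k+1$. In 2015, Reineke and Salinger proposed LRU-Random, which evicts the $j$-th oldest page with probability proportional to $1/j$. They proved that it is $k$-competitive and that it beats $k+1$ when $k=2$, and they conjectured that it does so for general $k$.

We prove the conjecture for every $k\ge2$. Moreover, the smoothness constant and the competitive ratio of LRU-Random both equal $\frac{6}{\pi^2}\ln^2k+O(\log k)$. These results follow from exact formulas that hold for every rule whose eviction probabilities are nonincreasing from the oldest page to the newest. The proof shows that caches satisfy a form of *diminishing distance with more commons* (DDMC), a property that Shin, Yang, Xu and Hajiaghayi introduced as an assumption on token sequences. As an application, sampled LRU with $d$ samples has competitive ratio $\Theta(k/d+d)$.

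## 1 Introduction

The competitive analysis of paging is classical. With a cache of size $k$, the best deterministic ratio is $k$ (Sleator & Tarjan, 1985). The best randomized ratio is the harmonic number $H_k$ (Fiat et al., 1991; McGeoch & Sleator, 1991).

A good ratio does not ensure that similar inputs have similar costs. This matters when a program is interrupted, or when a secret-dependent memory access must not be visible in the running time. Reineke & Salinger (2018) therefore asked how many additional faults one edit of the request sequence can cause. They showed that the answer is at least $k+1$ for every competitive deterministic algorithm, and exactly $k+1$ for both least-recently-used (LRU) and uniformly random eviction. For the standard $O(\log k)$-competitive algorithms Mark, Partition and Equitable, it is unbounded.

To pass the barrier of $k+1$, they introduced LRU-Random. They proved that it does so for $k=2$, and left general $k$ as a conjecture, with a predicted constant of order $H_k^2$. To our knowledge, the conjecture has remained open, and $k$ has remained the best known bound on the competitive ratio of this algorithm.

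We approach the problem with an idea from language model decoding. Shin et al. (2025) assume that two token sequences become closer in utility as their common suffix grows. They then compare an algorithm with the optimum by telescoping over *fictitious extensions*, which combine a prefix of one with a step of the other. A cache listed in order of recency is also a sequence, and both parts of their argument have counterparts for caches. We make three contributions.

- We prove a diminishing-distance property for every monotone recency-based eviction rule.
- We determine exactly the competitive ratio of each such rule, and its sensitivity to inserting or deleting a request.
- We settle the conjecture of Reineke and Salinger for all $k\ge2$, and lower the known competitive ratio of LRU-Random from $k$ to its exact value, which is asymptotic to $\frac6{\pi^2}\ln^2k$.

Section 2 gives the model. Section 3 treats general rules, Section 4 treats LRU-Random, and Section 5 gives applications. Related work and all proofs are in the appendix.

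### 1.1 Overview of results, techniques, and implications

Consider a rule that evicts the $j$-th oldest cached page with probability $w_j$, where $w_1\ge\dots\ge w_k$. Associate with it a counter that starts at $n$. In each round, draw $j\sim w$ and subtract it, unless the counter would become negative. Let $T_n$ be the expected number of rounds needed to reach zero.

We show that the competitive ratio of the rule is exactly $T_k$. The worst-case effect of one insertion or deletion is exactly $T_{k+1}$. For LRU-Random, we also control substitutions and obtain the following.

| LRU-Random | Previously known | This paper |
|---|---|---|
| Competitive ratio | at most $k$ | exactly $T_k=\frac6{\pi^2}H_k^2+O(H_k)$ |
| Effect of one edit | below $k+1$ for $k=2$ | in $[T_{k+1},\,T_{k+1}+H_k]$, and below $k+1$ for all $k\ge2$ |

The difficulty is that two caches differing in one page can keep differing for a long time, while the page in which they differ keeps changing. We compare one cache with several of its neighbors at once and bound the *sum* of the cost gaps. This bound is preserved by every request, including requests that miss in all of the caches.

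## 2 Problem Setup

Let $[n]=\{1,\dots,n\}$ and $H_n=\sum_{j=1}^n1/j$. A *cache* is a sequence of $k$ distinct pages, ordered by their last requests with the oldest first. The position of a page is its *rank*. A colon denotes concatenation.

Requests come from an arbitrary set of pages and are fixed in advance, so the adversary is oblivious. The initial cache $C_0$ holds $k$ blank pages that are never requested. Thus, as in Reineke & Salinger (2018), the eviction probabilities apply even before the cache has filled.

**Eviction rules.** A probability distribution $w$ on $[k]$ defines the following algorithm. We set $w_j=0$ for $j>k$.

> **Algorithm 1: Evict($w$).** For each request $p$:
> 1. If $p$ is cached, move it to the end of the cache.
> 2. Otherwise incur a fault, draw $j\sim w$ independently, remove the page of rank $j$, and append $p$.

**Assumption 2.1 (Monotonicity).** $w_1\ge w_2\ge\dots\ge w_k$.

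We assume this throughout. It covers LRU ($w_1=1$), Random ($w_j=1/k$), and LRU-Random ($w_j=1/(jH_k)$).

**Competitive ratio and smoothness.** Let $u(C,\tau)$ be the expected number of faults on the request sequence $\tau$, starting from the cache $C$. Put $\mathrm{Alg}(\sigma)=u(C_0,\sigma)$, and let $\mathrm{Opt}(\sigma)$ be the offline optimum. The competitive ratio $\mathrm{CR}(w)$ is the infimum of all $c$ for which $\mathrm{Alg}-c\cdot\mathrm{Opt}$ is bounded above.

The *smoothness constant* $\beta(w)$ is the supremum of $|\mathrm{Alg}(\sigma')-\mathrm{Alg}(\sigma)|$ over pairs that differ by one insertion, deletion or substitution. Then $\delta$ edits change the cost by at most $\beta(w)\delta$, which Reineke and Salinger call $(1,\beta(w)\delta)$-smoothness. We write $\beta^{\pm}(w)$ for the same supremum over insertions and deletions only.

**Blind search.** The counter process of Section 1.1 is the *blind search* of Dietzfelbinger et al. (2008). Since $w_1>0$, its expected duration is finite. It is determined by

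$$
T_0=0,\qquad \sum_{j=1}^n w_j\,(T_n-T_{n-j})=1\quad(n\ge1).\tag{2.1}
$$

The sequence $T_n$ is nondecreasing (Lemma B.1). In particular, (2.1) gives $T_k\le T_{k+1}\le T_k+1$.

## 3 Recency-Based Eviction

An adversary with only $k+1$ pages can force the algorithm to carry out a blind search for the one page that is no longer needed. This gives our lower bounds.

**Proposition 3.1.** $\mathrm{CR}(w)\ge T_k$ and $\beta^\pm(w)\ge T_{k+1}$.

The rest of this section shows that no request sequence does worse, however many pages it uses.

### 3.1 Diminishing distance for caches

**Definition 3.2 (Window and extension gap).** A *window* is a sequence $W=(x_1,\dots,x_{k+1})$ of distinct pages. Let $W_{-h}$ be the cache obtained by removing $x_h$. For a request sequence $\tau$, define

$$
V_h=u(W_{-h},\tau),\qquad A_h=1+\sum_{j=1}^k w_jV_j-V_h .
$$

We call $A_h$ the *extension gap*.

To interpret $A_h$, suppose that the cache is $(x_1,\dots,x_k)$ and that the remaining requests are $x_{k+1}:\tau$. Then $A_h$ is the amount the algorithm would save if its first step were replaced by a free move to $W_{-h}$.

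**Theorem 3.3 (DDMC for caches).** For every window, every $\tau$ and every $h\in[k+1]$:

(a) $0\le A_h\le T_h$.

(b) For every $S\subseteq[h-1]$,

$$
\sum_{a\in S}(V_a-V_h)\le T_{h-1}+T_{h-2}+\dots+T_{h-|S|}.
$$

In particular,

$$
|V_a-V_h|\le T_{h-1}\qquad\text{for all }a<h.\tag{3.1}
$$

The caches $W_{-a}$ and $W_{-h}$ share a suffix of length $\ell=k+1-h$. So (3.1) bounds their cost gap by $T_{k-\ell}$, which diminishes as the common suffix grows.

**Discussion.** Shin et al. (2025) require that appending a common token never increases the utility gap. Fault counts violate this literal condition, because a request can hit in one cache and miss in the other. Here it is the bound on the *remaining* gap that diminishes.

### 3.2 Exact bounds by fictitious extension

**Theorem 3.4.** For every $w$ satisfying Assumption 2.1,

$$
\mathrm{CR}(w)=T_k,\qquad \beta^\pm(w)=T_{k+1},\qquad T_{k+1}\le\beta(w)\le T_{k+1}+T_{k-1}.
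$$

Moreover, $\mathrm{Alg}(\sigma)\le T_k\cdot\mathrm{Opt}(\sigma)$ for every $\sigma$.

For LRU, (2.1) gives $T_n=n$. For Random, it gives $T_1=\dots=T_k=k$ and $T_{k+1}=k+1$. Both agree with the known values.

The proof has four steps.

*Step 1 (Fictitious extension).* For each time $t$, we take the optimal schedule up to $t$ and extend it by running Evict($w$).

*Step 2 (Telescoping).* Consecutive extensions have the same remaining cost when the optimum has a hit. They differ by one extension gap when it has a fault.

*Step 3 (An inserted fault).* Inserting a request to an uncached page changes the cost by exactly $A_{k+1}$.

*Step 4 (An inserted hit).* Inserting a request to a cached page only reorders the cache. A coupling reduces this case to (3.1).

## 4 LRU-Random

For harmonic weights, the recurrence can be normalized so that it does not depend on $k$. Set $t_0=0$ and, for $n\ge1$,

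$$
c_n=1+\sum_{j=1}^{n-1}\frac{t_{n-j}}{j},\qquad t_n=\frac{c_n}{H_n}.\tag{4.1}
$$

The first values of $c_n$ are $1,\ 2,\ \frac{17}{6},\ \frac{39}{11}$.

**Theorem 4.1.** For every $k\ge2$, the competitive ratio of LRU-Random is exactly $c_k$, and its smoothness constant $\beta$ satisfies

$$
c_{k+1}\le\beta\le c_{k+1}+H_k\qquad\text{and}\qquad\beta<k+1 .
$$

Furthermore, for every $n\ge1$,

$$
\frac6{\pi^2}H_n^2\le c_n\le\frac6{\pi^2}H_n(H_n+1).\tag{4.2}
$$

Hence LRU-Random is $(1,\Theta(H_k^2)\delta)$-smooth. By the lower bound of $k+1$ in Reineke & Salinger (2018), it is strictly smoother than every deterministic algorithm that is competitive or demand paging.

The strict inequality needs extra care for small $k$. Treating a substitution as a separate deletion and insertion loses too much there. We show that whenever the deletion increases the cost, the insertion falls short of its worst case.

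## 5 Applications

### 5.1 Sampled LRU

A common approximation to LRU samples $d$ distinct cached pages uniformly and evicts the oldest of them (see Psounis & Prabhakar, 2001). This is Evict($w$) with $w_j=\binom{k-j}{d-1}/\binom kd$.

**Corollary 5.1.** For $k\ge2$ and $d\in[k]$, sampled LRU satisfies

$$
\max\{k/d,\ d\}\le\mathrm{CR}\le 2k/d+16d .
$$

Its smoothness constant is also $\Theta(k/d+d)$.

The extremes $d=1$ and $d=k$ are Random and LRU, and both have ratio $k$. A sample of about $\sqrt k$ pages lowers the ratio to $\Theta(\sqrt k)$.

### 5.2 Optimality of harmonic weights

Dietzfelbinger et al. (2008, Theorem 3.1) prove that $\frac1k\sum_{n=1}^kT_n=\Omega(\log^2k)$, uniformly over all distributions on $[k]$. Under Assumption 2.1, $T_k$ is the largest term of this average. Theorem 3.4 therefore gives the following.

**Corollary 5.2.** Every rule satisfying Assumption 2.1 has competitive ratio and smoothness constant $\Omega(\log^2k)$. Within this class, LRU-Random is optimal for both measures up to a constant factor.

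## 6 Conclusion

We proved a diminishing-distance property for recency-based eviction and used it to settle the conjecture of Reineke and Salinger. The same argument gives the exact competitive ratio of every monotone rule.

Two questions remain. For LRU-Random, we determine the worst-case effect of a substitution only up to an additive $H_k$. We also do not decide whether some algorithm has both competitive ratio and smoothness constant $O(\log k)$. By Corollary 5.2, such an algorithm would lie outside the class studied here.

## A Related work

**Smoothness of paging.** The closest work is Reineke & Salinger (2018), to whom the model, the algorithm LRU-Random and the conjecture are due. Their bound for $k=2$ is $17/6=c_3$, which is sharper than our bound for substitutions at that size. Their $k$-competitiveness proof also covers adaptive online adversaries, whereas our results concern oblivious ones. Reineke & Grund (2013) study the sensitivity of deterministic policies to the initial cache. In learning-augmented paging, smoothness refers to the dependence on prediction error (e.g., Chen et al., 2026), which is a different notion.

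**Randomized paging.** Mark, Partition and Equitable are due to Fiat et al. (1991), McGeoch & Sleator (1991) and Achlioptas et al. (2000), respectively. Raghavan & Snir (1994) determined the competitive ratio of Random.

**Diminishing distance and hybrid arguments.** We take from Shin et al. (2025) the plan of controlling a gap through a common suffix and then telescoping over fictitious extensions. Their extension appends an optimal step to the algorithm's prefix, and ours reverses the two roles. Similar telescoping appears in the performance difference lemma (Kakade & Langford, 2002) and in online matching (Gupta & Lewi, 2012). Comparing states that differ in one element is the principle behind path coupling (Bubley & Dyer, 1997).

**Blind search.** Dietzfelbinger et al. (2008) show that harmonic steps give search time $\Theta(\log^2k)$. The accepted steps of that search form the harmonic descent chain (Aldous et al., 2024). The asymptotics $t_n\sim\frac6{\pi^2}\ln n$ are known from Aldous & Pittel (2025). We include a short proof of (4.2) because we need explicit bounds.

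## B Proofs

### B.1 Proof of Proposition 3.1

Fix a window $W=(x_1,\dots,x_{k+1})$ and an integer $N$. Define the *phase*

$$
\phi=(x_1)^N\,(x_1x_2)^N\cdots(x_1\cdots x_k)^N,
$$

and call $(x_1\cdots x_i)^N$ its $i$-th stage. Let $R_n$ be the random duration of blind search from $n$.

*(One phase.)* We claim that, for $a\in[k]$,

$$
u(W_{-a},\phi)\ge\mathbb E\min\{R_{k+1-a},N\}.\tag{B.1}
$$

Exactly one page of $W$ is missing from the cache at any time. Suppose that stage $i$ begins with $x_i$ missing, and identify this state with the counter value $k+1-i$. While the missing page lies in $\{x_1,\dots,x_i\}$, the oldest cached pages are $x_{i+1},\dots,x_{k+1}$, in this order.

A fault that draws $j\le k+1-i$ therefore evicts $x_{i+j}$. This lowers the counter by $j$, and no further fault occurs until $x_{i+j}$ is requested. A fault that draws a larger $j$ leaves the missing page in $\{x_1,\dots,x_i\}$, which corresponds to a rejected step.

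Every pass over $x_1,\dots,x_i$ that begins with one of these pages missing contains a fault. So either some stage contains at least $N$ faults, or the faults perform the entire blind search. This proves (B.1). Its right side tends to $T_{k+1-a}$ as $N\to\infty$.

*(Resetting the cache.)* From any cache, the sequence $(x_1\cdots x_k)^M$ leads to the cache $(x_1,\dots,x_k)$ with probability at least $1-\varepsilon_M$, where

$$
\varepsilon_M=\Pr[\mathrm{Bin}(M-1,w_1)<k]\longrightarrow0 .
$$

Indeed, after the first pass, every other cached page is older than all cached pages among $x_1,\dots,x_k$. While such a page remains, each pass contains a fault, and that fault removes such a page with probability at least $w_1$.

*(Competitive ratio.)* Concatenate many phases, replacing the window by $(x_{k+1},x_1,\dots,x_k)$ after each one. The page sets of consecutive phases have size $k$ and differ in one page. So the optimum pays at most one per phase after the first.

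Each phase ends with a reset. Hence the next phase starts from $W_{-1}$, for its own window, with probability at least $1-\varepsilon_N$. By (B.1), $\mathrm{CR}(w)\ge(1-\varepsilon_N)\,\mathbb E\min\{R_k,N\}$. Let $N\to\infty$.

*(Smoothness.)* Insert $x_{k+1}$ just before $\phi$ in the sequence $(x_1\cdots x_k)^M\phi$. The cache $(x_1,\dots,x_k)$ has no faults on $\phi$. So as $M\to\infty$, the increase in cost tends to $1+\sum_{a=1}^kw_a\,u(W_{-a},\phi)$. Letting $N\to\infty$ gives

$$
\beta^\pm(w)\ge1+\sum_{a=1}^kw_aT_{k+1-a}=T_{k+1}.\qquad\square
$$

### B.2 Proof of Theorem 3.3

We use three lemmas, which are stated and proved at the end of this subsection and do not depend on the theorem. Lemma B.1 shows that $T_n$ is nondecreasing, and Lemma B.2 shows that $A_h\ge0$. Lemma B.3 shows that (b) implies $A_h\le T_h$ for the same $W$ and $\tau$.

Write

$$
F_n=\sum_{j=1}^nw_j,\qquad B(s,h)=\sum_{i=1}^sT_{h-i}\quad(0\le s\le h).
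$$

Whenever both sides are defined,

$$
B(s,h-1)\le B(s,h),\qquad B(s-1,h-1)+T_{h-1}=B(s,h).\tag{B.2}
$$

Definition 3.2 gives

$$
\sum_jw_jA_j=1,\qquad V_a-V_h=A_h-A_a.\tag{B.3}
$$

*(One-step recursions.)* Let $\tau=p:\tau'$.

Suppose first that $p=x_r$. Let $W'$ be $W$ with $x_r$ moved to the end, and use primes for the quantities of $(W',\tau')$. Only $W_{-r}$ has a fault, so

$$
V_a=V'_a\ \ (a<r),\qquad V_r=1+\sum_jw_jV'_j,\qquad V_a=V'_{a-1}\ \ (a>r).\tag{B.4}
$$

Suppose instead that $p\notin W$. For $a\ne b$, let $f(a,b)=f(b,a)$ be the cost on $\tau'$ of the cache obtained from $W:p$ by removing $x_a$ and $x_b$. Then

$$
V_b=1+\sum_{j<b}w_jf(j,b)+\sum_{j=b+1}^{k+1}w_{j-1}f(j,b).\tag{B.5}
$$

Consider the window $W^b=W_{-b}:p$ with the request sequence $\tau'$. In it, $x_a$ has position $a$ if $a<b$, and position $a-1$ if $a>b$. The $V$-value of that position is $f(a,b)$. By (B.5), its extension gap is $V_b-f(a,b)$.

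*(Induction.)* We prove (b) for all windows by induction on $|\tau|$. By Lemmas B.2 and B.3, we may also use (a) for shorter sequences. If $\tau$ is empty, all $V_a$ vanish and (b) holds. Otherwise, fix $h$ and a set $S\subseteq[h-1]$ of size $s\ge1$, and put $P=\sum_{a\in S}(V_a-V_h)$.

*(A request inside the window.)* Let $p=x_r$ and apply (B.4).

- If $r>h$, the relevant positions do not change, so $P\le B(s,h)$.
- If $r=h$, each term equals $-A'_a\le0$, so $P\le0$.
- If $r<h$ and $r\notin S$, then $x_h$ moves to position $h-1$, so $P\le B(s,h-1)$.
- If $r\in S$, its term equals $A'_{h-1}\le T_{h-1}$. The other terms sum to at most $B(s-1,h-1)$.

In every case, (B.2) gives $P\le B(s,h)$.

*(A request outside the window.)* Let $\pi_b$ be the probability that $W_{-h}$ evicts $x_b$. Thus $\pi_b=w_b$ for $b<h$, and $\pi_b=w_{b-1}$ for $b>h$. For $a<h$, subtracting two instances of (B.5) gives

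$$
V_a-V_h=\sum_{b\ne a,h}\pi_b\big[f(a,b)-f(h,b)\big]+\sum_{a<j<h}(w_{j-1}-w_j)\big[f(j,a)-f(h,a)\big].
$$

Here the coefficient of $f(a,h)$ is $w_{h-1}-w_a$ on both sides.

In $W^a$, the page $x_h$ has position $h-1$. By (a) and (B.3), each bracket in the second sum is at most $T_{h-1}$. That sum is therefore at most $(\pi_a-w_{h-1})T_{h-1}$. Summing over $a\in S$,

$$
P\le\sum_{b\ne h}\pi_b\Big(\sum_{a\in S\setminus\{b\}}\big[f(a,b)-f(h,b)\big]+\mathbf 1[b\in S]\,T_{h-1}\Big)-s\,w_{h-1}T_{h-1}.
$$

Apply the induction hypothesis to $W^b$. The expression in parentheses is at most

- $B(s,h)$ if $b>h$;
- $B(s,h-1)$ if $b<h$ and $b\notin S$;
- $B(s-1,h-1)+T_{h-1}$ if $b\in S$.

Since the $\pi_b$ sum to one, (B.2) gives

$$
P\le B(s,h)-s\,w_{h-1}T_{h-1}.\tag{B.6}
$$

This completes the induction and proves (a) and (b).

Finally, let $a<h$. Part (b) with $S=\{a\}$ gives $V_a-V_h\le T_{h-1}$. Part (a) gives $V_h-V_a\le A_a\le T_a\le T_{h-1}$. This proves (3.1). $\square$

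We now supply the three lemmas. For a function $g$ with $g(0)=0$, let

$$
Lg(n)=\sum_{j=1}^nw_j\big(g(n)-g(n-j)\big).
$$

**Lemma B.1 (Blind search).** We have $1\le1/w_1=T_1\le T_2\le\cdots$. If $Lg(n)\ge1$ for all $n\in[k]$, then $T_n\le g(n)$ for all $n\in[k]$. This implication also holds with both inequalities reversed.

*Proof.* Put $\Delta_i=T_i-T_{i-1}$. Then (2.1) reads $\sum_{i\le n}(F_n-F_{n-i})\Delta_i=1$, so $\Delta_1=1/w_1$. For $n\ge2$, subtracting the equation for $n-1$ gives

$$
F_n\Delta_n=\sum_{i<n}(w_{n-i}-w_n)\Delta_i .
$$

Hence $\Delta_n\ge0$ by induction. The comparison statements follow by induction from $F_n\,g(n)=Lg(n)+\sum_{j\le n}w_j\,g(n-j)$. $\square$

**Lemma B.2 (Nonnegative gaps).** $A_h\ge0$ for every $W$, $\tau$ and $h$.

*Proof.* We use induction on $|\tau|$. For empty $\tau$, we have $A_h=1$.

Suppose that $p=x_r$. By (B.4) and the induction hypothesis, $V_h\le1+\sum_jw_jV'_j$ for every $h$. Also, (B.4) gives

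$$
\sum_jw_jV_j-\sum_jw_jV'_j=\sum_{j=r}^k(w_j-w_{j+1})A'_j\ge0 .
$$

Thus $A_h\ge0$.

Suppose that $p\notin W$. The induction hypothesis for $W^a$ and $W^b$ gives $f(a,b)\le\min\{V_a,V_b\}$. So $w_jf(j,h)\le w_jV_j$ for $j<h$, and

$$
w_{j-1}f(j,h)\le w_jV_j+(w_{j-1}-w_j)V_h\qquad\text{for }j>h.
$$

The coefficients $w_{j-1}-w_j$ over $j>h$ sum to $w_h$. Substituting into (B.5) gives $V_h\le1+\sum_jw_jV_j$. $\square$

**Lemma B.3 (From sums to gaps).** Let $\gamma\ge0$, and suppose that

$$
\sum_{a=1}^s(V_a-V_h)\le B(s,h)-s\gamma\qquad\text{for all }s\in[h].\tag{B.7}
$$

Then $A_h\le T_h-\gamma$.

For $\gamma=0$, the case $s=h$ of (B.7) is the same inequality as the case $s=h-1$. So part (b) of Theorem 3.3 supplies the hypothesis.

*Proof.* Multiply (B.7) by $w_s-w_{s+1}$ for $s<h$ and by $w_h$ for $s=h$. Adding these inequalities gives

$$
\sum_{j\le h}w_j(V_j-V_h)\le\sum_{j\le h}w_j(T_{h-j}-\gamma).
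$$

By (B.3) and Lemma B.2, $\sum_{j\le h}w_jA_j\le1$. Therefore

$$
F_hA_h=\sum_{j\le h}w_jA_j+\sum_{j\le h}w_j(V_j-V_h)\le1+\sum_{j\le h}w_j(T_{h-j}-\gamma)=F_h(T_h-\gamma),
$$

where the last equality is (2.1). $\square$

### B.3 Proof of Theorem 3.4

Proposition 3.1 gives the lower bounds.

*(Fictitious extension.)* Fix $\sigma=(p_1,\dots,p_n)$. Take an optimal schedule that starts from $C_0$ and replaces one page at each fault and none at other times. Let $O_t$ be its cache after $t$ requests, in order of recency. Define

$$
G_t=u\big(O_t,(p_{t+1},\dots,p_n)\big).
$$

Then $G_0=\mathrm{Alg}(\sigma)$ and $G_n=0$.

*(Telescoping.)* If $p_t\in O_{t-1}$, then $G_{t-1}=G_t$. Otherwise, the optimal schedule evicts a page of some rank $h\le k$. For the window $O_{t-1}:p_t$ and the requests after time $t$, we have $G_{t-1}-G_t=A_h\le T_k$. Summing over $t$ gives $\mathrm{Alg}(\sigma)\le T_k\cdot\mathrm{Opt}(\sigma)$.

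*(An inserted fault.)* Two sequences that differ by one edit have a common prefix and a common suffix $\tau$. Condition on the cache $C$ after the prefix, and put

$$
I(z)=u(C,z:\tau)-u(C,\tau).
$$

Inserting $z$ changes the cost by $I(z)$, and deleting it changes the cost by $-I(z)$. Replacing $q$ by $z$ changes the cost by $I(z)-I(q)$.

If $z\notin C$, then $I(z)=A_{k+1}$ for the window $C:z$. Hence $0\le I(z)\le T_{k+1}$.

*(An inserted hit.)* Call $(C,C')$ a *promotion to rank $m$* if $C'$ is obtained from $C$ by moving one page $q$ from some rank $g\le m$ to rank $m$. We claim that

$$
|u(C,\tau)-u(C',\tau)|\le T_{k-1}\tag{B.8}
$$

for every promotion. We use induction on $|\tau|$. The claim is trivial if $\tau$ is empty or $g=m$.

A hit on $q$ makes the two caches equal. Any other hit gives a promotion to rank $m$ or $m-1$.

Now let the first request $p$ be a fault in both caches. For $g\le j<m$, the page of rank $j$ in $C'$ has rank $j+1$ in $C$. All other pages except $q$ have equal ranks in the two caches. The following is therefore a coupling of the evictions.

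1. With probability $1-F_m$, both evict the same page, of rank above $m$. The result is a promotion to rank $m$.
2. With probability $F_m-w_g$, both evict the same page, whose rank in $C$ lies in $[m]\setminus\{g\}$. The result is a promotion to rank $m-1$.
3. With probability $w_m$, both evict $q$. The caches become equal.
4. For each $j$ with $g\le j<m$, with probability $w_j-w_{j+1}$, the cache $C$ evicts $q$ and $C'$ evicts its page of rank $j$. The results are $W_{-m}$ and $W_{-j}$ for the window $W=C':p$.

In cases 1 and 2, the page is chosen with its eviction probability in $C$. The induction hypothesis covers these two cases, and (3.1) covers case 4. This proves (B.8).

For $z\in C$, requesting $z$ is a promotion to rank $k$, so $|I(z)|\le T_{k-1}$. Altogether, $-T_{k-1}\le I(z)\le T_{k+1}$ for every page $z$. Averaging over $C$ gives the upper bounds on $\beta^\pm(w)$ and $\beta(w)$. $\square$

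### B.4 Proof of Theorem 4.1

Let $w_j=1/(jH_k)$ for $j\in[k]$. Comparing (2.1) with (4.1) gives $T_n=H_kt_n$ for $n\le k$. Hence

$$
T_k=c_k,\qquad T_{k+1}=1+\sum_{j=1}^k\frac{t_{k+1-j}}j=c_{k+1}.
$$

Theorem 3.4 now gives $\mathrm{CR}=c_k$ and $\beta\ge\beta^\pm=c_{k+1}$.

*(Size of $c_n$.)* Let $Z_n=\sum_{j=1}^n(H_n-H_{n-j})/j$. Then

$$
Z_n-Z_{n-1}=\frac{H_n}n+\sum_{j=1}^{n-1}\frac1j\Big(\frac1n-\frac1{n-j}\Big)=\frac{H_n+H_{n-1}-2H_{n-1}}n=\frac1{n^2}.
$$

So $Z_n=\sum_{j\le n}j^{-2}$, and $Z_n\le\pi^2/6\le Z_n+1/n$. Define

$$
g_-(n)=\frac6{\pi^2}H_kH_n,\qquad g_+(n)=\frac6{\pi^2}H_k\big(H_n+\mathbf 1[n\ge1]\big).
$$

For $n\in[k]$, we have $Lg_-(n)=\frac6{\pi^2}Z_n\le1$ and $Lg_+(n)=\frac6{\pi^2}(Z_n+1/n)\ge1$. Lemma B.1 gives $g_-(k)\le c_k\le g_+(k)$. This argument applies to every $k\ge1$, which proves (4.2).

*(Deleting a hit.)* Define $e_1=0$ and, for $m\ge2$,

$$
e_m=e_{m-1}+\frac1{H_m}\max\Big\{0,\ \max_{1\le g<m}\Big(\frac1{g+1}-\frac{e_{m-1}}g\Big)\Big\}.\tag{B.9}
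$$

By induction, each increment lies in $[0,1-e_{m-1}]$. So $e_m$ is nondecreasing and at most $1$.

We claim that every promotion to rank $m$ satisfies $u(C,\tau)-u(C',\tau)\le H_ke_m$. Repeat the induction for (B.8), where only the case of a fault needs a new estimate.

For $g\le j<m$, we have $w_j-w_{j+1}=w_j/(j+1)$ and $V_m-V_j\le A_j$. By (B.3) and Lemma B.2, case 4 of the coupling contributes at most

$$
\sum_{j=g}^{m-1}\frac{w_jA_j}{j+1}\le\frac1{g+1}.
$$

Since $F_m=H_m/H_k$, the four cases together give

$$
u(C,\tau)-u(C',\tau)\le(H_k-H_m)e_m+\Big(H_m-\frac1g\Big)e_{m-1}+\frac1{g+1}\le H_ke_m,
$$

where the last step is (B.9). This proves the claim.

Consequently,

$$
-H_ke_k\le I(z)\le c_{k+1}\qquad\text{for every page }z,\tag{B.10}
$$

and so $\beta\le c_{k+1}+H_k$.

*(Strict inequality for $k\ge9$.)* By (4.2),

$$
\beta\le U_k:=\frac6{\pi^2}H_{k+1}(H_{k+1}+1)+H_k.
$$

We have $U_9<9.83$, and for $k\ge9$,

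$$
U_{k+1}-U_k\le\frac6{\pi^2}\cdot\frac{2H_{k+2}+1}{k+2}+\frac1{k+1}<1 .
$$

Hence $\beta<k+1$ for all $k\ge9$.

*(Strict inequality for $2\le k\le8$.)* Put $\gamma_k=\min_{n\in[k]}t_n/(n+1)$. We show that

$$
\beta\le c_{k+1}+\max\{0,\ H_ke_k-\gamma_k\}.\tag{B.11}
$$

Insertions and deletions change the cost by at most $c_{k+1}$. By symmetry, it remains to bound $I(z)-I(q)$ from above. If $I(q)\ge0$, this difference is at most $c_{k+1}$.

Suppose that $I(q)<0$. Then $q\in C$. Moreover, $\tau$ requests a page outside $C$ before any request to $q$. Otherwise the two runs defining $I(q)$ would have no faults until their caches become equal or $\tau$ ends. There are two cases for $z$.

- If $z\in C$, then $I(z)\le T_{k-1}\le c_k\le c_{k+1}-\gamma_k$. The last step holds because $t_n$ is nondecreasing by Lemma B.1, so $c_{k+1}\ge H_{k+1}t_k=c_k+t_k/(k+1)$.
- If $z\notin C$, apply Lemma B.4 below to the window $C:z$ with $h=k+1$. It gives $I(z)=A_{k+1}\le c_{k+1}-\gamma_k$.

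Together with (B.10), this proves (B.11).

The following values come from (4.1) and (B.9). Each is rounded in the indicated direction.

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $c_{k+1}\le$ | 2.84 | 3.55 | 4.17 | 4.73 | 5.23 | 5.69 | 6.12 |
| $H_ke_k\le$ | 0.50 | 0.78 | 1.01 | 1.20 | 1.36 | 1.51 | 1.64 |
| $\gamma_k\ge$ | 0.44 | 0.38 | 0.34 | 0.30 | 0.27 | 0.25 | 0.23 |
| $\beta\le$ | 2.90 | 3.95 | 4.84 | 5.63 | 6.32 | 6.95 | 7.53 |

In every column, $\beta<k+1$. $\square$

**Lemma B.4 (An early fault).** Consider LRU-Random, a window $W$ and a position $h\ge2$. Suppose that $\tau$ requests a page outside $W_{-h}$, and that at least one of $x_1,\dots,x_{h-1}$ is not requested before the first such request. Then (B.7) holds with $\gamma=\gamma_k$, and hence $A_h\le T_h-\gamma_k$.

*Proof.* The last assertion follows from (B.7) by Lemma B.3. We prove (B.7) by induction on $|\tau|$. Let $P_s$ denote its left side, and let $p$ be the first request.

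Suppose that $p\notin W$. We have $w_{h-1}T_{h-1}=t_{h-1}/(h-1)\ge\gamma_k$, so (B.6) proves the claim for $s<h$. For $s=h$, it gives

$$
P_h=P_{h-1}\le B(h,h)-t_{h-1}\le B(h,h)-h\gamma_k.
$$

Suppose that $p=x_h$. Then $P_s\le0$ by (B.4) and Lemma B.2. Also, $B(s,h)\ge\min\{s,h-1\}\ge s/2\ge s\gamma_k$, because $\gamma_k\le t_1/2=1/2$.

Finally, suppose that $p=x_r$ with $r\ne h$. The hypothesis of the lemma still holds for $W'$, $\tau'$ and the new position of $x_h$. By (B.4) and the induction hypothesis:

- If $r>h$, then $P_s\le B(s,h)-s\gamma_k$.
- If $s<r<h$, then $P_s\le B(s,h-1)-s\gamma_k$.
- If $r\le s$, then $P_s\le B(s-1,h-1)-(s-1)\gamma_k+A'_{h-1}$, where $A'_{h-1}\le T_{h-1}-\gamma_k$.

In each case, (B.2) gives (B.7). $\square$
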